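# On the Worth of Accepting Worse Points: The (1+1) Evolution Strategy with Gauss-Mutations and Arbitrary Selection on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime analyses of the (1+1) evolution strategy usually take for granted that worse points are rejected. Here the scaling of the isotropic Gauss-mutations is arbitrary, and so is the selection rule, provided that it sees nothing of the mutant but its function value.

Let $f$ be a convex quadratic on $\mathbb R^n$, $n\ge8$, with minimum $0$, eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and trace $\tau$. Assume that the four largest eigenvalues make up at most half of $\tau$. For almost every start and all large $t$, the optimal expected number of steps to divide $f$ by $4^t$ is shown to be $\Theta(t\tau/\lambda_2)$. The known bound for hill climbing is $O(t\tau/\lambda_1)$. The strategy attaining our bound uses its current position. A strategy that knows only the spectrum and the function values loses a factor $O(\log(\tau/\lambda_1))$.

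On the cigar function with condition number $\kappa$, the latter strategy needs $O(tn\log(\kappa n))$ expected steps, whereas from a suitable start every hill climber needs $\Omega(\kappa n)$ already for $t=1$. If only success with high probability is required, $\lambda_2$ can be replaced by $\lambda_3$, at the price of a factor polynomial in $t+\log(\tau/\lambda_1)$ and again using the position. This is the limit: from almost every start, $\Omega(t\tau/\lambda_3)$ steps are necessary except with probability $2^{-\Omega(t)}$.

## 1 Introduction

An evolution strategy with isotropic mutations has no means of learning a direction. Long narrow valleys are therefore regarded as its natural enemy, and they are the main reason for adapting covariance matrices. A (1+1) evolution strategy ((1+1) ES), however, makes two decisions in each step: how far to mutate, and whether to keep the mutant. The theory has concentrated on the first.

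Jägersküpper (2002) describes the (1+1) ES with both decisions left open. His selection rule is any rule that decides by the function $f$, so that simulated annealing is included. He then specializes to hill climbing and proves a lower bound on SPHERE that holds for every adaptation of the mutation strength. We ask what this specialization gives away. *How fast can a (1+1) ES be on a convex quadratic if its selection rule is chosen optimally, too?*

Let $f(\boldsymbol x)=(\boldsymbol x-\boldsymbol x^*)^\top H(\boldsymbol x-\boldsymbol x^*)$ on $\mathbb R^n$, $n\ge8$, where $H$ has the eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put
$$\tau:=\lambda_1+\dots+\lambda_n,\qquad \tau_*:=\lambda_1+\dots+\lambda_{n-4},\qquad \ell:=\log_2(\tau/\lambda_1)\ge3 .$$
The current search point $\boldsymbol c$ is initialized with some $\boldsymbol c^\circ\ne\boldsymbol x^*$, and the following *step* is repeated.

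1. Choose a scaling factor $s>0$ and a measurable function $a\colon\mathbb R\to[0,1]$.
2. Generate the mutant $\boldsymbol x:=\boldsymbol c+s\boldsymbol Z$ with a fresh standard normal vector $\boldsymbol Z$.
3. With probability $a(f(\boldsymbol x))$, set $\boldsymbol c:=\boldsymbol x$.

**Definition 1.** *A* strategy *is any way of making the choices in line 1. They may depend on $f$, on private randomness and on the whole history, including the position $\boldsymbol c$. A strategy is* value-based *if it uses only the spectrum of $H$ and the function values seen so far. It is a* hill climber *if it never accepts a worse point. For $t\ge1$, the runtime $T_t$ is the number of steps until $f(\boldsymbol c)\le4^{-t}f(\boldsymbol c^\circ)$ holds for the first time.*

On SPHERE, $T_t$ is the time needed for $t$ halvings of the distance from the optimum. Since $s$ may be random, all scale mixtures of Gauss-mutations are covered. Mutations of a prescribed length are not.

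For hill climbing much is known. The 1/5-rule has runtime $\Theta(tn)$ on SPHERE (Jägersküpper (2002); Akimoto, Auger, and Glasmachers (2018)). It needs $\Theta(\kappa n)$ steps to halve the function value if half of the eigenvalues equal $1$ and the others equal $\kappa$ (Jägersküpper (2006)). For general $H$, Morinaga, Fukuchi, Sakuma, and Akimoto (2021) obtain the convergence rate corresponding to $O(t\tau/\lambda_1)$ steps, provided that $\operatorname{tr}(H^2)/\tau^2$ is small. For arbitrary selection, Jägersküpper (2008) shows that $\Omega(n)$ isotropic samples are needed to halve the distance from the optimum. We know of no lower bound for arbitrary selection that grows with the condition number, and of no upper bound for this algorithm that improves on $\tau/\lambda_1$. In discrete search spaces, the price of elitism has been studied by Doerr and Lengler (2017).

The answer turns out to depend on the dimension of the valley. A mutation that is accepted unseen is a fair bet on the coordinates along the valley. It also throws the search point up the walls, but hill climbing repairs that quickly. In a one-dimensional valley, small fair bets with proportional stakes decrease the logarithm of the distance on average. In two dimensions this logarithm is nearly a martingale, so it becomes small, but slowly in expectation. From three dimensions on, the bets lead away from the optimum. This is the trichotomy behind Pólya's (1921) theorem on random walks. The harder part is to show that no selection rule does essentially better than betting.

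Alternating one long step with many short ones is an old idea for valleys. It goes back to the ravine method of Gelfand and Tsetlin (1961). Oymak (2021) uses it to make gradient descent logarithmic in the condition number for two clusters of eigenvalues. Davis, Drusvyatskiy, and Jiang (2024) determine the long step from the function value. We borrow this pattern. In those methods the long step points along the valley. Ours has a uniformly random direction and cannot be taken back.

Section 2 collects facts on Gauss-mutations. Section 3 bounds how much a selection rule can bias the motion along the valley, and Section 4 weighs this gain against the damage done to the other coordinates. The betting strategies are analyzed in Section 5. The runtime bounds follow in Section 6, and some calculations are deferred to appendices. Throughout, $C$ denotes an absolute constant that may change from line to line. The constants hidden in $O$, $\Omega$ and $\Theta$ are absolute as well.

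## 2 Gauss-mutations and quadratic functions

Gauss-mutations are invariant under rotations, so we may assume that $f(\boldsymbol x)=\sum_i\lambda_ix_i^2$. Two facts on $\boldsymbol w=\boldsymbol y+s\boldsymbol Z\in\mathbb R^d$, $\boldsymbol y\ne0$, are used repeatedly. The first is Newton's shell theorem, which gives
$$\mathsf E\ln|\boldsymbol w|=\mathsf E\ln\max\{|\boldsymbol y|,s|\boldsymbol Z|\}\quad(d=2),\qquad \mathsf E|\boldsymbol w|^{-1}\le|\boldsymbol y|^{-1}\quad(d=3).\tag{1}$$
The second is proved in Appendix A:
$$\mathsf E|\boldsymbol w|^{-q}\le C_{d,q}\,(s+|\boldsymbol y|)^{-q}\qquad(0<q<d).\tag{2}$$

The steep coordinates are grouped into blocks of five. Let $K:=\lfloor(n-3)/5\rfloor$, and for $1\le j\le K$ let
$$B_j:=\{n-5j+1,\dots,n-5j+5\},\qquad\mu_j:=\lambda_{n-5j+1},\qquad S:=\mu_1+\dots+\mu_K .$$
No block contains one of the indices $1,2,3$, so $S\ge K\lambda_3$. Moreover $\tau_*\le8S$. To see this, charge the indices $n-5j-3,\dots,n-5j+1$ to $\mu_j$ for $j<K$, and the at most eight remaining indices to $\mu_K$. The following lemma is proved in Appendix B.

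**Lemma 1.** *Let $\boldsymbol b\in\mathbb R^5\setminus\{0\}$, $\boldsymbol v=\boldsymbol b+s\boldsymbol Z$ and $R_0=s^2/(s^2+|\boldsymbol b|^2)$.*

*(a) $\mathsf E[\,|\boldsymbol b|/|\boldsymbol v|\,]\le e^{-R_0/5}$.*

*(b) Let $W_0=\sum_i\alpha_iv_i^2$ with all $\alpha_i\ge\mu>0$. There is a function $\xi$ of $\boldsymbol v$ with $\mathsf E\xi=0$ and $\mathsf E\xi^2\le CR_0/(\mu^2s^4)$ such that $\mathsf E\varphi'(W_0)=\mathsf E[\varphi(W_0)\xi]$ for every bounded $C^1$ function $\varphi$ with bounded derivative.*

The state of the steep coordinates is measured by
$$\Psi(\boldsymbol c):=\sum_{j=1}^K\ln|\boldsymbol c_{B_j}| .$$
A lower bound must take into account that the start may lie very close to a coordinate subspace.

**Definition 2.** *The* imbalance *of $\boldsymbol c$ is $\beta=\beta_1+\beta_2$, where*
$$\beta_1:=\frac12\log_2\frac{f(\boldsymbol c)}{\lambda_1c_1^2},\qquad\beta_2:=\frac1{2K}\sum_{j=1}^K\log_2\frac{f(\boldsymbol c)}{K\mu_j|\boldsymbol c_{B_j}|^2}.$$
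*A point $\boldsymbol c$ is* balanced *if $\lambda_1c_1^2=f(\boldsymbol c)/2$ and $\mu_jc_{n-5j+1}^2=f(\boldsymbol c)/(2K)$ for all $j$.*

Both terms are nonnegative, the second by the inequality of arithmetic and geometric means. They are finite almost everywhere, and both equal $1/2$ at a balanced point. From now on $\beta,\beta_1,\beta_2$ refer to $\boldsymbol c^\circ$. In the lower bounds they are assumed to be finite.

For $d\in\{1,2,3\}$, call $\boldsymbol y=(c_1,\dots,c_d)$ the *flat part* of $\boldsymbol c$. We have $|\boldsymbol y|^2\le f(\boldsymbol c)/\lambda_1$ and $\Psi(\boldsymbol c)\le\frac12\sum_j\ln\bigl(f(\boldsymbol c)/(K\mu_j)\bigr)$. Comparing with Definition 2 gives the following.

**Proposition 1.** *If $f(\boldsymbol c)\le4^{-t}f(\boldsymbol c^\circ)$, then*
$$\ln|\boldsymbol y^\circ|-\ln|\boldsymbol y|\ge(t-\beta_1)\ln2\qquad\text{and}\qquad\Psi(\boldsymbol c^\circ)-\Psi(\boldsymbol c)\ge K(t-\beta_2)\ln2 .$$

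## 3 The bias that selection can produce

In this section and the next we consider a single step, with $\boldsymbol c$, $s$ and $a$ fixed. We assume that $\boldsymbol y$ and all $\boldsymbol c_{B_j}$ are nonzero, which holds almost surely throughout a run if $\beta<\infty$. Let $A$ be the indicator of acceptance and $p:=\mathsf EA$. Let $\boldsymbol u$ be the flat part of $s\boldsymbol Z$, and let $\boldsymbol w:=\boldsymbol y+\boldsymbol u$. Finally, put
$$R_j:=\frac{s^2}{s^2+|\boldsymbol c_{B_j}|^2},\qquad R:=\sum_jR_j\le K,\qquad\nu:=\frac{\lambda_d}S\le\frac1K .$$

The selection rule sees $f(\boldsymbol x)=G+W$, where $G=\sum_{i\le d}\lambda_ix_i^2$ and $W=\sum_{i>d}\lambda_ix_i^2$ are independent. As far as the flat part is concerned, $W$ is noise. Given $\boldsymbol u$, the mutant is accepted with probability $\bar a(G)$, where $\bar a(v):=\mathsf E\,a(v+W)$.

**Lemma 2.** *For every $a$, the function $\sqrt{\bar a}$ is Lipschitz with constant at most $C\sqrt R/(Ss^2)$.*

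*Proof.* We average the scores of independent summands, as in the proof of Stam's (1959) inequality. Let $\xi_j$ be given by Lemma 1(b) for the block $B_j$, and let $\xi:=\sum_j(\mu_j/S)\xi_j$. The $\xi_j$ are independent and centered, so
$$J:=\mathsf E\xi^2\le CR/(S^2s^4).$$
First let $a$ be $C^1$ with bounded derivative. Conditioning on the coordinates outside $B_j$ shows that $\bar a'(v)=\mathsf E[a(v+W)\xi_j]$ for each $j$. Hence $\bar a'(v)=\mathsf E[a(v+W)\xi]$. Since $a^2\le a$, the Cauchy–Schwarz inequality gives $|\bar a'|\le\sqrt{\bar aJ}$. Thus $\sqrt{\bar a}$ is Lipschitz with constant $\sqrt J/2$.

A general $a$ is almost everywhere the limit of its mollifications. As $W$ has a density, the corresponding functions $\bar a$ converge pointwise, and the Lipschitz bound persists. □

Consequently, a quantity that does not improve under mutation alone improves only little under mutation and selection. We write $\|D\|_4=(\mathsf ED^4)^{1/4}$.

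**Lemma 3.** *Let $\rho\ge|\boldsymbol y|/2$, and let $D$ be a function of $\boldsymbol u$ with*
$$\mathsf ED\le0\qquad\text{and}\qquad\|D\|_4\le C\min\{1,s/\rho\}.\tag{3}$$
*Then $\mathsf E[AD]\le C\nu\sqrt{pR}$.*

*Proof.* Let $(G',D')$ be an independent copy of $(G,D)$. Since $\mathsf ED\le0$,
$$\mathsf E[AD]=\mathsf E[\bar a(G)D]\le\tfrac12\,\mathsf E\bigl[(\bar a(G)-\bar a(G'))(D-D')\bigr].$$
By Lemma 2,
$$|\bar a(G)-\bar a(G')|\le\Bigl(\sqrt{\bar a(G)}+\sqrt{\bar a(G')}\Bigr)\frac{C\sqrt R}{Ss^2}\,|G-G'| .$$
The first factor has $L^2$-norm at most $2\sqrt p$. The value $G$ differs from $\sum_{i\le d}\lambda_ic_i^2$ by at most $\lambda_d(2|\boldsymbol y||\boldsymbol u|+|\boldsymbol u|^2)$, so $\|G-G'\|_4\le C\lambda_ds(\rho+s)$. Hölder's inequality now yields
$$\mathsf E[AD]\le C\sqrt p\cdot\frac{\sqrt R}{Ss^2}\cdot\lambda_ds(\rho+s)\cdot\min\{1,s/\rho\}.$$
Finally, $(\rho+s)\min\{1,s/\rho\}\le2s$. □

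The dimension of the flat part enters through the choice of $D$. The next lemma is proved in Appendix C.

**Lemma 4.** *Let $\rho=|\boldsymbol y|$. For $d=2$, some $D\ge\ln(|\boldsymbol y|/|\boldsymbol w|)$ satisfies (3). For $d=3$, the function $D=(|\boldsymbol y|/|\boldsymbol w|)^{1/2}-1$ satisfies (3).*

## 4 Gain and cost in one step

Lemma 3 alone is too weak, since $R$ can have order $n$. But $R$ is large only if the mutation is long compared with many blocks, and accepting such a mutation increases $\Psi$. Let $\Delta:=\Psi(\boldsymbol x)-\Psi(\boldsymbol c)$.

**Lemma 5.** *We have $\mathsf E\Delta^-\le1$ and*
$$\mathsf E[A\Delta]\ge pR/5-1,\qquad\mathsf E[A(e^{-\nu\Delta}-1)]\le\nu\,(1-pR/10).$$

*Proof.* Let $Y:=e^{R/5-\Delta}$. The blocks mutate independently, so Lemma 1(a) gives $\mathsf EY\le1$. The first two claims follow from $\Delta^-\le Y$ and $R/5-\Delta\le Y$.

Since $\nu\le1$, we have $e^{-\nu\Delta}=e^{-\nu R/5}Y^\nu\le e^{-\nu R/5}+\nu Y$. Since $\nu R\le1$, we have $e^{-\nu R/5}-1\le-\nu R/10$. This proves the third claim. □

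Thus the gain in the flat part grows like $\sqrt{pR}$, whereas the cost in the steep part grows like $pR$.

**Lemma 6.** *Let $D$ be as in Lemma 3. Whatever $s$ and $a$ are,*
$$\mathsf E[A(D-\nu\Delta)]\le C\nu,\qquad\mathsf E[(D-\nu\Delta)^+]\le C,\qquad\mathsf E[A(D+e^{-\nu\Delta}-1)]\le C\nu .$$

*Proof.* By Lemmas 3 and 5, the first and the third expectation are at most $\nu\bigl(C\sqrt{pR}+1-pR/10\bigr)$. The bracket is bounded above by an absolute constant. The second expectation is at most $\|D\|_4+\mathsf E\Delta^-$. □

## 5 Bets followed by descents

We turn to the strategies. In this section $d\in\{1,2\}$, $\lambda:=\lambda_{d+1}$, and $h(\boldsymbol c):=\sum_{i>d}\lambda_ic_i^2$.

Suppose that the mutant is accepted iff $f(\boldsymbol x)\le f(\boldsymbol c)$. Then the change of $f$ is $\min\{0,\,2s\langle H\boldsymbol c,\boldsymbol Z\rangle+s^2\boldsymbol Z^\top H\boldsymbol Z\}$. This is at most the second entry of the minimum times the indicator of $\langle H\boldsymbol c,\boldsymbol Z\rangle<0$. By the symmetry $\boldsymbol Z\mapsto-\boldsymbol Z$, the expected change is therefore at most
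$$-\sqrt{2/\pi}\;s\,|H\boldsymbol c|+s^2\tau/2.\tag{4}$$
With $s=\sqrt{\lambda_1f(\boldsymbol c)}/\tau$, this is at most $-\lambda_1f(\boldsymbol c)/(4\tau)$, which recovers the familiar bound $\mathsf ET_t=O(t\tau/\lambda_1)$.

Fix $\delta\in(0,1/2]$ and put $\gamma:=\delta^4\lambda/(2\tau)$. A *descent* is a sequence of steps with the selection rule just described and with
$$s=\delta^3\sqrt{\lambda f(\boldsymbol c)}/\tau .$$
Let $\boldsymbol c_0,\boldsymbol c_1,\dots$ be its search points, with flat parts $\boldsymbol y_j$ and values $f_j$. Let $\sigma$ be the first $j\ge0$ with $h(\boldsymbol c_j)\le\delta^2f_j$. The next lemma says that a descent reaches the floor of the valley quickly and hardly moves outwards along it.

**Lemma 7.** *For $N\in\mathbb N$ and $\theta:=\min\{\sigma,N\}$,*
$$\mathsf E[f_N;\,\sigma>N]\le e^{-\gamma N}f_0\qquad\text{and}\qquad\mathsf E\bigl[((|\boldsymbol y_\theta|-|\boldsymbol y_0|)^+)^2\bigr]\le4\delta^2f_0/\tau .$$

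*Proof.* For $j<\sigma$ we have $|H\boldsymbol c_j|^2\ge\lambda h(\boldsymbol c_j)\ge\delta^2\lambda f_j$. By (4), the expected change of $f$ is then at most
$$-\bigl(\sqrt{2/\pi}\,\delta^4-\delta^6/2\bigr)\lambda f_j/\tau\le-\gamma f_j .$$
Hence $\mathsf E[f_j;\sigma>j]\le(1-\gamma)^jf_0$, which gives the first claim. It also gives
$$\mathsf E\sum_{j<\sigma}s_j^2\le\frac{\delta^6\lambda}{\tau^2}\cdot\frac{f_0}\gamma=\frac{2\delta^2f_0}\tau .$$

Fix $i\le d$ and let $\psi(v):=((|v|-|c_{0,i}|)^+)^2$. Since $\psi'$ is 2-Lipschitz, $\mathsf E\psi(x_i)\le\psi(c_i)+s^2$ in each step. Given the other coordinates of the mutant, $A$ is nonincreasing in $|x_i|$ and $\psi(x_i)$ is nondecreasing in $|x_i|$. They are thus negatively correlated, and so $\mathsf E[A(\psi(x_i)-\psi(c_i))]\le s^2$.

Summing over the steps yields $\mathsf E\psi(c_{\theta,i})\le2\delta^2f_0/\tau$. By the triangle inequality, $((|\boldsymbol y_\theta|-|\boldsymbol y_0|)^+)^2$ is at most the sum of these $d\le2$ values of $\psi$. □

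Fix $\varepsilon\in(0,1]$. Our strategies proceed in *rounds*. A round starting at $\boldsymbol c$ begins with a *bet*: one step with $s=\varepsilon\,r(\boldsymbol c)$, whose mutant is accepted in any case. A descent follows. There are two variants.

- **Variant P** uses the position. Here $r(\boldsymbol c):=\max\{|\boldsymbol y|,\sqrt{h(\boldsymbol c)/\tau}\}$ and $N:=\lceil\gamma^{-1}\ln\delta^{-2}\rceil$. The descent is stopped after $\theta$ steps.
- **Variant V** is value-based and requires $\lambda_1=\lambda_d$, which is no restriction for $d=1$. Here $r(\boldsymbol c):=\sqrt{f(\boldsymbol c)/\lambda_1}$ and $N:=\lceil\gamma^{-1}\ln(\delta^{-2}\tau/\lambda_1)\rceil$. The descent runs for all $N$ steps.

In both variants,
$$|\boldsymbol y|\le r(\boldsymbol c)\qquad\text{and}\qquad\lambda_1r(\boldsymbol c)^2\le f(\boldsymbol c)\le2\tau\,r(\boldsymbol c)^2.\tag{5}$$
Let $r_m$ be the value of $r$ after $m$ rounds. Let $Q:=|\boldsymbol e_1+\varepsilon\boldsymbol Z|$, where $\boldsymbol e_1$ is a unit vector and $\boldsymbol Z$ is standard normal in $\mathbb R^d$.

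**Lemma 8.** *In both variants, $r_m/r_{m-1}\le Q_m+\zeta_m$ with $\zeta_m\ge0$, where $Q_m$ and $\zeta_m$ are determined by the first $m$ rounds. Conditionally on the first $m-1$ rounds, $Q_m$ is distributed like $Q$, and $\mathsf E\zeta_m\le9\delta$.*

*Proof.* Condition on the past, and write $r=r_{m-1}$ and $r'=r_m$. The descent starts at $\boldsymbol c_0=\boldsymbol c+\varepsilon r\boldsymbol Z$. By (5),
$$\mathsf Ef_0=f(\boldsymbol c)+\varepsilon^2r^2\tau\le3\tau r^2,\qquad\mathsf E|\boldsymbol y_0|^2\le3r^2 .$$
Let $E:=(|\boldsymbol y_\theta|-|\boldsymbol y_0|)^+$. Lemma 7 gives $\mathsf EE\le\sqrt{12}\,\delta r$.

In variant P we have $r'\le|\boldsymbol y_0|+E+\sqrt{h(\boldsymbol c_\theta)/\tau}$. Distinguishing the cases $\sigma\le N$ and $\sigma>N$, we get
$$\mathsf Eh(\boldsymbol c_\theta)\le(\delta^2+e^{-\gamma N})\,\mathsf Ef_0\le6\delta^2\tau r^2 .$$

In variant V, if $\sigma\le N$, then $f_N\le f_\sigma\le\lambda_1|\boldsymbol y_\sigma|^2/(1-\delta^2)$. In this case
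$$r'\le(1+\delta)|\boldsymbol y_\theta|\le|\boldsymbol y_0|+\delta|\boldsymbol y_0|+\tfrac32E .$$
For the other case, Lemma 7 gives $\mathsf E[r'^2;\sigma>N]\le3\delta^2r^2$.

So in both variants $\zeta_m:=(r'-|\boldsymbol y_0|)^+/r$ has expectation at most $9\delta$. Finally, $|\boldsymbol y_0|/r$ is stochastically dominated by $Q$, because $|\boldsymbol y|/r\le1$ and noncentral $\chi^2$-distributions increase stochastically with their noncentrality. Let $Q_m$ be the quantile of $Q$ at the level at which $|\boldsymbol y_0|/r$ lies in its own, continuous, conditional distribution. Then $Q_m\ge|\boldsymbol y_0|/r$, and $Q_m$ has the required distribution. □

## 6 Gain in multiple steps / Runtime

We begin with the upper bounds.

**Theorem 1.** *For every $f$ there are a strategy and a value-based strategy such that, for every start and all $t\ge1$,*
$$\mathsf ET_t=O\bigl((t+\ell)\,\tau/\lambda_2\bigr)\qquad\text{and}\qquad\mathsf ET_t=O\bigl(t\,\ell\,\tau/\lambda_2\bigr),$$
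*respectively.*

*Proof.* Take $d=1$, $\varepsilon=1/10$ and $\delta=10^{-9}$. For all real $v$,
$$\sqrt{|1+v|}\le1+v/2-v^2/16+v^4 .$$
For $|v|\le1$ this follows from $1+v/2-\sqrt{1+v}=v^2/\bigl(2(1+\sqrt{1+v})^2\bigr)$. For $v>1$ use $\sqrt{1+v}\le1+v/2$, and for $v<-1$ use $\sqrt{|v|-1}\le|v|/2$.

By Lemma 8, the conditional expectation of $\sqrt{r_m/r_{m-1}}$ is therefore at most
$$1-\varepsilon^2/16+3\varepsilon^4+3\sqrt\delta\;\le\;q:=1-2\cdot10^{-4}.$$
Markov's inequality gives $\mathsf P\{r_m>2^{-L}r_0\}\le q^m2^{L/2}$. So for $L\ge1$ an expected number of $O(L)$ rounds suffices to divide $r$ by $2^L$.

In variant P, $L=t+\ell$ is enough by (5), and a round has $O(\tau/\lambda_2)$ steps. In variant V, $L=t$ is enough, and a round has $O(\ell\tau/\lambda_2)$ steps. □

The constants in this proof are huge, and we have not tried to make the strategies practical.

**Theorem 2.** *For every $f$ and $t$, with $L:=t+\ell$, there is a strategy such that from every start*
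$$T_t=O(L^8\,\tau/\lambda_3)\quad\text{with probability }1-o(1).$$
*The term $o(1)$ depends on $L$ only and vanishes as $L\to\infty$. If $\lambda_1=\lambda_2$, the strategy can be chosen value-based.*

*Proof.* Take $d=2$, $\varepsilon=1/\ln L$ and $\delta=L^{-6/5}$, and consider $M=\lceil L^2\ln^3L\rceil$ rounds. In either variant a round has $O(\delta^{-4}L\tau/\lambda_3)$ steps, so the total is $O(L^8\tau/\lambda_3)$.

The variables $X_m:=\ln Q_m$ are independent and identically distributed. We use that $\mathsf P\{|\boldsymbol Z|>v\}=e^{-v^2/2}$ in the plane. By (1),
$$0\le\mathsf EX_1\le\mathsf E\bigl[\varepsilon|\boldsymbol Z|;\ \varepsilon|\boldsymbol Z|>1\bigr]\le\sqrt2\,e^{-1/(4\varepsilon^2)},$$
so $M\,\mathsf EX_1\to0$. As $\varepsilon\to0$, the variable $\varepsilon^{-1}\ln Q$ tends to $Z_1$, and its fourth moment stays bounded by (6) in Appendix C.

Donsker's theorem for triangular arrays thus applies: the partial sums of the $X_m$, divided by $\varepsilon\sqrt M\sim L\sqrt{\ln L}$, converge to Brownian motion on $[0,1]$. The minimum of Brownian motion is almost surely negative. Hence with probability $1-o(1)$ some partial sum is at most $-2L$.

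With probability at least $1-Me^{-1/(8\varepsilon^2)}=1-o(1)$, all $Q_m$ are at least $1/2$. Then $\ln(r_m/r_{m-1})\le X_m+2\zeta_m$ for all $m\le M$. Since $\mathsf E\sum_m2\zeta_m\le18M\delta=o(L)$, this sum is at most $L$ with probability $1-o(1)$.

Altogether, with probability $1-o(1)$ we have $r_m\le e^{-L}r_0$ for some $m\le M$. By (5), the target has then been reached. □

For the lower bounds we need a variant of the form of Wald's equation in Jägersküpper (2002, Lemma 5), because our increments are unbounded.

**Lemma 9.** *Let $X_1,X_2,\dots$ be adapted to a filtration $(\mathcal F_i)$, let $T$ be a stopping time, and let $b,u,g>0$. Suppose that $\mathsf E[X_i^+\mid\mathcal F_{i-1}]\le b$ and $\mathsf E[X_i\mid\mathcal F_{i-1}]\le u$ on $\{T\ge i\}$. If $X_1+\dots+X_T\ge g$ whenever $T<\infty$, then $\mathsf ET\ge g/u$.*

*Proof.* We may assume $\mathsf ET<\infty$. Then $\mathsf E\sum_{i\le T}X_i^+\le b\,\mathsf ET$ is finite. So is $\mathsf E\sum_{i\le T}X_i^-$, because the whole sum is positive. By Fubini's theorem,
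$$g\le\sum_i\mathsf E[X_i;\,T\ge i]\le u\,\mathsf ET.\qquad\square$$

Below, $\mathcal F_{i-1}$ contains the history up to and including the choice of $s$ and $a$ in step $i$.

**Theorem 3.** *There is an absolute constant $\eta>0$ such that for every $f$, every start with imbalance $\beta<\infty$, every strategy and all $t\ge1$,*

*(a) $\mathsf ET_t\ge\eta\,(t-\beta)\,\tau_*/\lambda_2$,*

*(b) $\mathsf P\{T_t\le\eta\,t\,\tau_*/\lambda_3\}\le2^{\beta/2-t/8}$.*

*Proof.* (a) We may assume $t>\beta$. Let $d=2$ and $U:=\ln|\boldsymbol y|+\nu\Psi(\boldsymbol c)$. In one step, $U$ decreases by at most $A(D-\nu\Delta)$, with $D$ from Lemma 4. By Lemma 6, the decreases satisfy the first two conditions of Lemma 9 with $b=C$ and $u=C\nu$.

By Proposition 1 and $\nu K\le1$, the total decrease up to time $T_t$ is at least
$$\bigl(t-\beta_1+\nu K(t-\beta_2)\bigr)\ln2\ge(t-\beta)\ln2 .$$
The claim follows from Lemma 9, since $\nu\le8\lambda_2/\tau_*$.

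(b) Let $d=3$ and $V:=|\boldsymbol y|^{-1/4}e^{-\nu\Psi(\boldsymbol c)/2}$. If the mutant is accepted, $V$ is multiplied by
$$(|\boldsymbol y|/|\boldsymbol w|)^{1/4}e^{-\nu\Delta/2}\le\tfrac12(|\boldsymbol y|/|\boldsymbol w|)^{1/2}+\tfrac12e^{-\nu\Delta}=1+\tfrac12\bigl(D+e^{-\nu\Delta}-1\bigr),$$
again with $D$ from Lemma 4. By Lemma 6, $e^{-C\nu i}V_i$ is a nonnegative supermartingale, where $V_i$ is the value after $i$ steps.

Proposition 1 gives $V_{T_t}\ge2^{t/4-\beta/2}V_0$. By the maximal inequality,
$$\mathsf P\{T_t\le N\}\le e^{C\nu N}\,2^{\beta/2-t/4}.$$
For $N=\eta t\tau_*/\lambda_3$ we have $\nu N\le8\eta t$. So the first factor is at most $2^{t/8}$ if $\eta$ is small enough. □

Theorems 1 and 3(a) together answer the question of the introduction.

**Corollary 1.** *Let $\tau_*\ge\tau/2$, which holds for instance if $\lambda_n\le\tau/8$. For every start with $\beta<\infty$ and all $t\ge\max\{2\beta,\ell\}$, the infimum of $\mathsf ET_t$ over all strategies is $\Theta(t\,\tau/\lambda_2)$. Restricting to value-based strategies increases it by a factor of at most $O(\ell)$.*

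It remains to check that the improvement from $\lambda_1$ to $\lambda_2$ is due to accepting worse points, and not to the knowledge granted to a strategy. The same lemmas show this.

**Proposition 2.** *From a balanced start, every hill climber has $\mathsf ET_1=\Omega(\tau_*/\lambda_1)$.*

*Proof.* Let $d=1$, and assume by symmetry that $\rho:=y^\circ>0$. Since $f$ never increases, $|y|\le\sqrt2\rho$ at all times. Every accepted mutation therefore has $|u|\le3\rho$.

Let $D$ be $-u/\rho$, clipped to $[-3,3]$. It satisfies (3), and $U:=y/\rho+\nu\Psi(\boldsymbol c)$ decreases by exactly $A(D-\nu\Delta)$ in a step. At time $T_1$ we have $y\le\rho/\sqrt2$, and $\Psi(\boldsymbol c)\le\Psi(\boldsymbol c^\circ)$ by Proposition 1. So $U$ has decreased by at least $1-1/\sqrt2$. Lemmas 6 and 9 complete the proof. □

The three regimes are best seen on the functions
$$\text{VALLEY}_k(\boldsymbol x):=x_1^2+\dots+x_k^2+\kappa\,(x_{k+1}^2+\dots+x_n^2),\qquad\kappa\ge1,\quad n\ge2k+8 .$$
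For $k=1$ this is the cigar function. Here $\tau$ and $\tau_*$ are both $\Theta(\kappa n)$, so hill climbing achieves $\mathsf ET_t=O(t\kappa n)$ for every $k$.

**Corollary 2.** *Consider $\text{VALLEY}_k$ with a balanced start, and let $t\ge2$.*

- *For $k=1$, every hill climber needs $\Omega(\kappa n)$ expected steps, whereas a value-based strategy has $\mathsf ET_t=O(tn\log(\kappa n))$. For $t\ge\ell$, the optimum over all strategies is $\Theta(tn)$.*
- *For $k=2$, every strategy has $\mathsf ET_t=\Omega(t\kappa n)$. Yet a value-based strategy has $T_t=O\bigl(n\,(t+\log(\kappa n))^8\bigr)$ with a probability that tends to $1$ as $t+\log(\kappa n)\to\infty$.*
- *For $k\ge3$, every strategy has $T_t=\Omega(t\kappa n)$ with probability at least $1-2^{1/2-t/8}$.*

Three questions are left open. We do not know whether value-based strategies must lose the factor $\ell$. We do not know whether the speed-up can be had from comparisons alone, without knowledge of the spectrum. Finally, Theorem 3 uses the independence of the coordinates of a Gauss-mutation, and we have not proved it for all isotropic mutations.

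## A Negative moments

To prove (2), scale so that $s=1$, and put $\varrho:=(1+|\boldsymbol y|)/2$. The event $|\boldsymbol w|\ge\varrho$ contributes at most $\varrho^{-q}$.

On the ball $|\boldsymbol w|<\varrho$, the density of $\boldsymbol w$ is at most $\exp(-((|\boldsymbol y|-1)^+)^2/8)$, which is at most $C_d\,\varrho^{-d}$. The integral of $|\boldsymbol w|^{-q}$ over this ball is a constant multiple of $\varrho^{d-q}$, since $q<d$. So the ball contributes at most $C_{d,q}\,\varrho^{-q}$.

## B Proof of Lemma 1

(a) In $\mathbb R^5$, the distributional Laplacian of $|\boldsymbol v|^{-1}$ is the locally integrable function $-2|\boldsymbol v|^{-3}$. The heat equation and Jensen's inequality give
$$\frac{d}{dz}\,\mathsf E|\boldsymbol b+\sqrt z\boldsymbol Z|^{-1}=-\mathsf E|\boldsymbol b+\sqrt z\boldsymbol Z|^{-3}\le-(|\boldsymbol b|^2+5z)^{-3/2}.$$
Integrating over $0<z<s^2$, we obtain
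$$\mathsf E\frac{|\boldsymbol b|}{|\boldsymbol v|}\le1-\frac25\Bigl(1-\bigl(1+5s^2/|\boldsymbol b|^2\bigr)^{-1/2}\Bigr)\le1-\frac25\bigl(1-\sqrt{1-R_0}\bigr)\le1-\frac{R_0}5 .$$

(b) The vector field $\boldsymbol F:=\boldsymbol v/(2W_0)$ satisfies $\langle\boldsymbol F,\nabla W_0\rangle=1$ and $\operatorname{div}\boldsymbol F=3/(2W_0)$. We integrate by parts against the Gaussian density. The origin contributes no boundary term, because $|\boldsymbol F|=O(1/|\boldsymbol v|)$. Thus
$$\mathsf E\varphi'(W_0)=\mathsf E\langle\boldsymbol F,\nabla(\varphi\circ W_0)\rangle=\mathsf E[\varphi(W_0)\,\xi],\qquad\xi:=\frac{\langle\boldsymbol v,\boldsymbol Z\rangle/s-3}{2W_0}.$$
The choice $\varphi=1$ shows that $\mathsf E\xi=0$.

Since $W_0\ge\mu|\boldsymbol v|^2$, the Cauchy–Schwarz inequality and (2) with $q=4$ give
$$\mathsf E\xi^2\le\frac C{\mu^2}\Bigl(\frac{\mathsf E[|\boldsymbol Z|^2|\boldsymbol v|^{-2}]}{s^2}+\mathsf E|\boldsymbol v|^{-4}\Bigr)\le\frac C{\mu^2s^2(s^2+|\boldsymbol b|^2)}=\frac{CR_0}{\mu^2s^4}.$$

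## C Proof of Lemma 4

Let $z:=|\boldsymbol w|/|\boldsymbol y|$. Then $|z-1|\le|\boldsymbol u|/|\boldsymbol y|$, and by (2), $\mathsf Ez^{-q}\le C_{d,q}$ for $0<q<d$.

*The case $d=2$.* We have $|\ln z|\le8|z-1|(1+z^{-1/4})$, as one sees by considering $z\ge1/2$ and $z<1/2$ separately. Hölder's inequality gives
$$\mathsf E[|\boldsymbol u|^4z^{-1}]\le(\mathsf E|\boldsymbol u|^{12})^{1/3}(\mathsf Ez^{-3/2})^{2/3}\le Cs^4 .$$
Hence
$$\|\ln z\|_4\le Cs/|\boldsymbol y|.\tag{6}$$
If $s\le3|\boldsymbol y|$, take $D:=-\ln z$. Then (3) follows from (1) and (6).

If $s>3|\boldsymbol y|$, take $D:=\max\{-\ln z,-1\}$. Since $D^4\le1+C/z$, we have $\|D\|_4\le C$. The density of $\boldsymbol w$ is at most $1/(2\pi s^2)$. Therefore
$$\mathsf ED^+\le\frac{|\boldsymbol y|^2}{4s^2}\le\frac1{36}\qquad\text{and}\qquad\mathsf P\{z<e\}\le\frac{e^2|\boldsymbol y|^2}{2s^2}<\frac12 .$$
As $D=-1$ on $\{z\ge e\}$, it follows that $\mathsf ED\le1/36-1/2<0$.

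*The case $d=3$.* Here $D=z^{-1/2}-1$. By Jensen's inequality and (1), $\mathsf ED\le0$. Moreover, $\|D\|_4\le1+(\mathsf Ez^{-2})^{1/4}\le C$. Finally, $|D|\le|z-1|\,z^{-1/2}$, so that
$$\mathsf ED^4\le|\boldsymbol y|^{-4}\,(\mathsf E|\boldsymbol u|^{20})^{1/5}\,(\mathsf Ez^{-5/2})^{4/5}\le Cs^4/|\boldsymbol y|^4 .\qquad\square$$
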